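# Squares, Primes and Length Constraints in One Quadratic Word Equation with Regular Memberships

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of lengths that one variable takes in the solutions of a quadratic word equation with regular memberships. Le (2018) proposed to compute this set as a Presburger formula. We give limits to this approach for the case study of that paper, $xaby=ybax$, with memberships on $x$. For a certain 16-state automaton, $|x|+2$ ranges over exactly the non-squares. For three other memberships, the set is Presburger-definable if and only if there are finitely many twin primes, primes $k^2+1$, or Mersenne primes, respectively. For a conjunction of regular expressions of total size $m$, the set can be cofinite and still need a deterministic automaton with $2^{2^{\Omega(m^{1/3})}}$ states. With one fixed membership, satisfiability under lower and upper bounds on $|x|$ and $|y|$, written in binary, is NP-complete. In contrast, a star-free membership on $x$ always gives an effectively Presburger-definable set.

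## 1 Introduction

Satisfiability of word equations is decidable [14], and remains so when variables are confined to regular languages [17]. Program analyses also need arithmetic on the lengths of strings. Two recent preprints show that this combination is undecidable [19, 20]. Complete solvers must therefore restrict the equations or the arithmetic.

Le [10] restricts both. In the fragment $\mathtt{STR}_{EDT0L}$, the equations are quadratic and each arithmetic conjunct mentions at most one string length. The proposed procedure represents all solutions by a cyclic reduction tree and refines the tree by the memberships. It then extracts a Presburger formula for the length of each variable. This last step rests on the assertion that the lengths of a single variable form a regular set [10, Sect. 6].

The assertion is too strong as stated. Lin and Majumdar [12] proved that the pairs $(|x|,|y|)$ satisfying $xaby=yabx$ are not Presburger-definable, because they involve a greatest common divisor. Naming the solution word in their example gives a single variable whose lengths are the composite numbers, shifted by two.

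One could still hope for a repair. The failures might all come from divisibility, they might be easy to recognize, and the automaton might be small whenever it exists. The case study of [10],
$$\mathsf e_c\;\equiv\; xaby=ybax,$$
looks harmless, since $x$ takes every length. In this work, we show that all three hopes meet obstacles for $\mathsf e_c$ once $x$ is subject to regular memberships.

*Contributions.* All of the following concern the fixed equation $\mathsf e_c$ with memberships on $x$.

- We give a 16-state automaton under which $|x|+2$ takes exactly the non-square values. The squares are excluded by a quadratic character.
- We construct memberships for which the existence of a Presburger formula for $|x|$ is equivalent to the failure of a classical conjecture on primes. We do not claim that this existence question is undecidable.
- We prove two unconditional lower bounds. The deterministic automaton for $|x|$ can be doubly exponential when it exists. Satisfiability is NP-complete when the membership is fixed and the input consists of four length bounds in binary.
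- We prove that the formula for $|x|$ exists, and is computable, when the membership is star-free.

*Organization.* Sect. 2 fixes notation and Sect. 3 works through an example. Sect. 4 describes all solutions of $\mathsf e_c$. Sect. 5 and Sect. 6 treat squares and primes. Sect. 7 gives the lower bounds and Sect. 8 the star-free case. Sect. 9 discusses related work. Proofs omitted from these sections are in the Appendix.

## 2 Preliminaries

**Syntax.** The alphabet is $\{a,b\}$ and $\epsilon$ is the empty word. We write $|w|$ for the length of $w$ and $|w|_c$ for its number of letters $c$. A system of word equations is *quadratic* if no variable occurs in it more than twice. A regular expression is *plain* if it uses only union, concatenation and star. Its size is its number of symbols. We identify an expression with its language, and write $R^+$ for $RR^*$.

**Lengths and Gaps.** For a regular language $R$, let
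$$\mathrm{Len}(R)=\{\,|x|+2 \mid xaby=ybax \text{ for some } y,\ x\in R\,\},$$
$$\mathrm{Gap}(R)=\{2,3,\dots\}\setminus \mathrm{Len}(R).$$
The shift by two simplifies all statements. A set of the form $\mathrm{Gap}(R)$ is a *gap set*. A subset of $\mathbb N$ is Presburger-definable if and only if it is ultimately periodic, that is, accepted in unary by a deterministic finite automaton (DFA).

**Known Results.** We use the prime number theorem and four other facts.

- **(F1)** Let $p,q\ge1$ be coprime with $q$ odd. The Jacobi symbol $\left(\frac pq\right)$ equals $(-1)^S$, where $S=\sum_{k=1}^{(q-1)/2}\lfloor 2kp/q\rfloor$. This is Gauss's lemma in Eisenstein's form; the lemma was extended to composite $q$ by Schering (see [11, Ch. 1]).
- **(F2)** Let $n>0$ be a non-square with $n\equiv0$ or $1 \pmod 4$. The Kronecker symbol $\chi(q)=\left(\frac nq\right)$ has period $n$, takes the value $-1$, and satisfies $\chi(n-q)=\chi(q)$ for $0<q<n$. It vanishes when $\gcd(n,q)>1$, and equals the Jacobi symbol for odd $q$ [7, §12.3].
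- **(F3)** Given positive integers $r,s,c$ in binary, it is NP-complete to decide whether $u^2\equiv r\pmod s$ for some $0<u<c$ [15].
- **(F4)** In the minimal DFA of a star-free language, there is a $t\ge1$ such that $w^t$ and $w^{t+1}$ induce the same map on states, for every word $w$ [18].

**Problem Definition.** For a fixed $R$, we also consider the following special case of satisfiability in $\mathtt{STR}_{EDT0L}$.

> PROBLEM: $\mathtt{BOUNDS}[R]$.
>
> INPUT: Integers $l_1,l_2,l_3,l_4$ in binary.
>
> QUESTION: Is $\mathsf e_c\wedge x\in R\wedge l_1\le|x|\le l_2\wedge l_3\le|y|\le l_4$ satisfiable?

## 3 Overview and Illustration

The reduction tree of $\mathsf e_c$ has two cycles through its root. They substitute $ybax$ for $x$ and $xaby$ for $y$, and so they run Euclid's algorithm on $(|x|+2,|y|+2)$. As a result, the possible values of $x$ are indexed by coprime pairs $(p,q)$ with $p+q=|x|+2$. Our idea is that an automaton reading $x$ can test arithmetic properties of this pair.

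As an example, let $\sigma(w)$ be the number of letters $a$ before the second $b$ of $w$, plus the number before the fourth $b$, and so on. Require that $|x|_b$ is even and $\sigma(x)$ is odd. This is a regular condition.

For $|x|+2=8$ there is a solution, namely $x=abaaba$ and $y=a$, with $\sigma(x)=3$. For $|x|+2=9$ the equation allows six values of $x$.

| $x$ | $a^7$ | $a^3ba^3$ | $abababa$ | $bababab$ | $b^3ab^3$ | $b^7$ |
|---|---|---|---|---|---|---|
| $(p,q)$ | $(8,1)$ | $(7,2)$ | $(5,4)$ | $(4,5)$ | $(2,7)$ | $(1,8)$ |
| $\sigma(x)$ | 0 | 0 | 2 | 4 | 2 | 0 |

None meets the condition. We will see that the same happens at every square.

## 4 The Representation of All Solutions

The material of this section is classical [3, 8]. We include a proof to fix the exact form that we need.

For a word $d\in\{a,b\}^*$, define $U_d,V_d,W_d$ by $(U_\epsilon,V_\epsilon,W_\epsilon)=(a,b,\epsilon)$ and
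$$(U_{da},V_{da},W_{da})=(U_d,\;U_dV_d,\;U_dW_d),$$
$$(U_{db},V_{db},W_{db})=(V_dU_d,\;V_d,\;V_dW_d).$$
By induction on $d$,
$$U_dV_d=W_d\,ab,\qquad V_dU_d=W_d\,ba,\qquad |U_d|_a|V_d|_b-|U_d|_b|V_d|_a=1. \tag{1}$$

For coprime $p,q\ge1$, list the fractions $i/p$ with $0<i<p$ and $k/q$ with $0<k<q$ in increasing order. They are distinct. Write $a$ for each fraction of the first kind and $b$ for each of the second, and call the result $W(p,q)$.

This word has $p-1$ letters $a$ and $q-1$ letters $b$. Its $k$-th $b$ is preceded by $\lfloor kp/q\rfloor$ letters $a$. Hence, with $g_k=\lfloor kp/q\rfloor-\lfloor(k-1)p/q\rfloor$,
$$W(p,q)\,ab=a^{g_1}b\,a^{g_2}b\cdots a^{g_q}b,\qquad g_k\in\{g_1,g_1+1\}. \tag{2}$$

**Proposition 1.**

(a) *The solutions of $\mathsf e_c$ are the pairs given by $x=W_d$ and $yba=(xab)^jU_d$. Here $d\in\{a,b\}^*$ and $j\ge0$, with $j\ge1$ if $d$ contains no $b$.*

(b) *The words $W_d$ are exactly the words $W(p,q)$.*

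Consequently,
$$\mathrm{Len}(R)=\{\,p+q\mid p,q\ge1,\ \gcd(p,q)=1,\ W(p,q)\in R\,\}. \tag{3}$$
From now on $n$ stands for $p+q$, which is the length of the word plus two. Every $n\ge2$ occurs, because $W(n-1,1)=a^{n-2}$.

## 5 Missing the Squares

Let $R_\square$ be the set of words $w$ such that

- $|w|\equiv0$ or $1\pmod4$, or
- $|w|_b$ is even and $\sigma(w)$ is odd.

A DFA for $R_\square$ stores $(l,j,s)\in\mathbb Z_4\times\mathbb Z_2\times\mathbb Z_2$, the residues of $|w|$, $|w|_b$ and $\sigma(w)$. Its transitions are
$$(l,j,s)\xrightarrow{a}(l+1,j,s),\qquad (l,j,s)\xrightarrow{b}(l+1,\;j+1,\;s+j(l-j)).$$

The word $W(p,q)$ has an even number of letters $b$ exactly when $q$ is odd. In that case $\sigma(W(p,q))$ is the sum in (F1). As $n\equiv p\pmod q$, we obtain
$$W(p,q)\in R_\square\iff n\equiv2,3\!\!\pmod 4,\ \text{ or }\ q\text{ is odd and }\left(\tfrac nq\right)=-1.$$

There are three cases.

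1. If $n$ is a square, neither alternative holds for any $q$.
2. If $n\equiv2$ or $3\pmod4$, the first alternative holds with $q=1$.
3. If $n$ is any other non-square, (F2) gives $0<q<n$, coprime to $n$, with $\chi(q)=\chi(n-q)=-1$. The numbers $q$ and $n-q$ are coprime, so one of them is odd. It satisfies the second alternative.

Together with (3), this proves the following.

**Theorem 1.** *The language $R_\square$ has a DFA with 16 states. For $n\ge2$, the formula $xaby=ybax\wedge x\in R_\square\wedge|x|=n-2$ is satisfiable if and only if $n$ is not a perfect square.*

The non-squares have density one. So any Presburger formula that is true of all these lengths excludes only finitely many of the infinitely many impossible ones.

## 6 Missing Prime Patterns

### 6.1 Divisor Tests

An automaton cannot compare the lengths of two arbitrary blocks of letters $a$. By (2), however, the blocks that occur here differ by at most one, so their parities suffice. Let
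$$A_0=(aa)^*,\qquad A_1=a(aa)^*,\qquad A_2=aa(aa)^*,$$
and define
$$R_+=A_0b(A_1b)^*A_0+A_1b(A_0b)^*A_1,\qquad R_-=(A_1b)^+A_1+(A_2b)^+A_2 .$$

**Lemma 1.**

(a) *$W(p,q)\in R_+$ if and only if $q\ge2$ and $n+1=qh$ for some $h\ge2$. Every pair $q,h\ge2$ arises in this way.*

(b) *The same holds for $R_-$, with $n-1$ in place of $n+1$.*

(c) *For integers $\alpha\ge1$ and $\beta\ne0$, one can construct a DFA that accepts $W(p,q)$ if and only if $q$ divides $\alpha n+\beta$.*

*Example 1.* By (a) and (b), $n\in\mathrm{Len}(R_++R_-)$ if and only if $n+1$ or $n-1$ is composite. So $\mathrm{Gap}(R_++R_-)=\{2,4,6,12,18,30,\dots\}$ consists of 2 and the midpoints of the pairs of twin primes.

### 6.2 A Family of Gap Sets

A union of memberships yields the intersection of their gap sets. We can therefore combine Lemma 1 with Theorem 1.

**Theorem 2.** *Every finite intersection of sets of the following kinds is a gap set, and a membership for it can be computed. Here $n\ge2$, $\alpha\ge1$, $\beta\ne0$, and $t$ is a prime.*

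1. *An ultimately periodic set of such $n$.*
2. *$\{n\mid n\text{ is a square}\}$.*
3. *$\{n\mid\alpha n+\beta\text{ is prime}\}$.*
4. *$\{n\mid\alpha n+\beta\text{ is a power of }t\}$.*

A set of density zero is ultimately periodic only if it is finite. Choosing the gap sets in the left column below gives the equivalences in the right column.

**Corollary 1.** *For each row there is an explicit regular language $R$ with the stated properties.*

| $n\in\mathrm{Gap}(R)$ iff | Consequence for the lengths of $x$ |
|---|---|
| $n-1$ and $n+1$ are prime | Presburger-definable iff there are finitely many twin primes |
| $n$ is a square and $n+1$ is prime | Presburger-definable iff there are finitely many primes $k^2+1$ |
| $n-1$ is a power of 2 and $n-2$ is prime | Presburger-definable iff there are finitely many Mersenne primes |
| $n>65535$, $n+1$ is a power of 2 and $n+2$ is prime | Every length occurs iff 65537 is the largest Fermat prime |

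Thus a procedure that either returns the formula for $|x|$ or correctly reports that none exists would settle these open problems when run on $\mathsf e_c$.

## 7 Lower Bounds

### 7.1 Size of the Length Automaton

One might restrict the procedure to inputs for which the formula is known to exist. The automaton can still be very large. We first confine $n+1$ to the powers of a prime $t$. Congruences on $n+1$, or on its divisors, then become conditions on the exponent.

**Theorem 3.** *There is a constant $c>0$ such that the following hold for all large $m$, with $L=2^{2^{cm^{1/3}}}$.*

(a) *There is a plain expression $R$ of size at most $m$ such that $\mathrm{Gap}(R)$ is nonempty and its least element exceeds $L$.*

(b) *There is an intersection $R$ of plain expressions of total size at most $m$ such that $\mathrm{Gap}(R)$ is finite and its greatest element exceeds $L$. Hence $\mathrm{Len}(R)$ is regular, but every DFA for it has more than $L$ states.*

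Without the equation, both quantities are at most $2^{O(m)}$. For (a), this follows from the subset construction. For (b), it follows from the product construction and Chrobak's normal form [1].

### 7.2 A Fixed Formula with Four Bounds

If the lengths in a fixed formula were described by a fixed Presburger formula, bounds on them could be tested in polynomial time. Under the membership $R_+$, the length of $y$ instead exposes a factor of $|x|+3$.

**Lemma 2.** *The pairs $(|x|+3,\,|y|+2)$ given by the solutions of $\mathsf e_c\wedge x\in R_+$ are exactly the pairs*
$$(qh,\ h+j(qh-1)),\qquad q,h\ge2,\ j\ge0.$$

So the bounds can ask whether some number in one interval has a divisor in another. We reduce (F3) to that question.

**Theorem 4.** *$\mathtt{BOUNDS}[R_+]$ is NP-complete under polynomial-time many-one reductions.*

## 8 Star-Free Fragment

All the memberships above count modulo some number. For $\mathsf e_c$, irregular length sets cannot be obtained without such counting.

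**Theorem 5.** *If $R$ is star-free, then $\mathrm{Len}(R)$ is ultimately periodic, and a Presburger formula for it can be computed.*

*Example 2.* Theorem 5 does not extend to all quadratic systems, even without memberships. The following system is built on the equation of [12]:
$$z=xaby\,vv\ \wedge\ z=yabx\,s\ \wedge\ ss'=aa.$$
It forces $xaby=yabx$ and $vv=s\in\{\epsilon,aa\}$. The first condition says that $xab$ and $yab$ commute, that is, they are powers of one word, which has length at least two. Thus $|xaby|+2$ is composite. Every composite $gk$ with $g,k\ge2$ occurs, through $xab=a^{g-1}b$ and $yab=(xab)^{k-1}$. Hence $|z|$ misses exactly 0, 1 and the smaller member of each pair of twin primes.

## 9 Related Work and Conclusion

Quadratic equations with regular memberships are decidable [5, 17]. A Presburger constraint whose only free variable is one string length is itself a regular membership. Our results therefore leave the decidability of such formulas intact. They concern the method of [10], which computes the lengths, and the cost of solving.

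Solution sets of word equations are EDT0L languages [2], but such languages need not have ultimately periodic lengths. The values of $x$ in $\mathsf e_c$ are the central words of Sturmian theory [3], and the equation is analysed in [8]. Diekert, Natterer and Thumm [4] consider it under regular constraints, in connection with the exponent of periodicity.

The closest work is that of Lin and Majumdar [12]. Besides the example discussed above, they describe lengths by Presburger arithmetic with divisibility when the associated counter system is flat. The mere existence of an irregular one-variable length set follows from their example, and we do not claim it as new. The undecidability results [19, 20] use constraints that relate different lengths, which we never use.

The idea that a Kronecker symbol can exclude squares where no congruence does is taken from number theory. Haag, Kertzer, Rickards and Stange [6] used it for Apollonian packings. Rickards and Stange [16] used it for orbits of subsemigroups of $\mathrm{SL}(2,\mathbb Z)$, which is close to our setting. Theorem 1 adds that a small automaton reading a solution imposes such an obstruction, and that it can remove the squares and nothing else. NP-hardness for a fixed number of divisibility conditions is due to Lipshitz [13]. Theorem 4 obtains it from one fixed two-variable equation, one fixed membership and interval bounds.

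*Conclusion.* For $xaby=ybax$, the lengths of $x$ can be computed under star-free memberships. Under general memberships they can encode squares and patterns of primes, and their automaton can be doubly exponential when it exists. We leave open whether it is decidable that $\mathrm{Len}(R)$ is ultimately periodic, and whether the cubes form a gap set.

## Appendix

### A Proof of Proposition 1

**(a)** We first show that nonempty words $U,V$ with $UV=Wab$ and $VU=Wba$ satisfy $(U,V,W)=(U_d,V_d,W_d)$ for some $d$. We use induction on $|W|$.

If $W=\epsilon$, then $U=a$ and $V=b$. Let $W\neq\epsilon$. If $|U|=|V|$, both words are prefixes of $W$, so $U=V$, which contradicts $ab\ne ba$.

Suppose $|U|<|V|$. Then $|U|\le|W|$, so $U$ is a prefix of $W$ and hence of $V$. Write $V=UV'$ and $W=UW'$. Cancelling $U$ gives $UV'=W'ab$ and $V'U=W'ba$. By induction $(U,V',W')$ is the triple of some $d$, and then $(U,V,W)$ is the triple of $da$. The case $|V|<|U|$ is symmetric.

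Now put $U=yba$ and $V=xab$. Then $UV=(ybax)ab$ and $VU=(xaby)ba$. By the above and (1), $(x,y)$ solves $\mathsf e_c$ if and only if $(U,V)=(U_f,V_f)$ for some word $f$.

If $f$ contains no $a$, then $V_f=b$; otherwise $V_f$ ends in $ab$, by (1). Likewise, $U_f=a$ if $f$ contains no $b$, and otherwise $U_f$ ends in $ba$. So the solutions come exactly from the words $f$ containing both letters. For $f=dab^j$ we have $V_f=W_d\,ab$ and $U_f=V_f^{\,j}U_d$, which gives (a).

**(b)** Let $\mu_d$ be the morphism $a\mapsto U_d$, $b\mapsto V_d$. The recursion gives $\mu_{df}=\mu_d\circ\mu_f$. Hence $W_{df}\,ab=\mu_d(W_f\,ab)=\mu_d(W_f)W_d\,ab$, and we obtain Justin's formula [9]:
$$W_{df}=\mu_d(W_f)\,W_d. \tag{4}$$
In particular, $W_{af}=\mu_a(W_f)a$ and $W_{bf}=\mu_b(W_f)b$.

The morphism $\mu_a$ inserts one $a$ before every $b$. So $\mu_a(W(p,q))a$ has $p+q-1$ letters $a$, of which $\lfloor kp/q\rfloor+k$ precede its $k$-th $b$. It is therefore $W(p+q,q)$. Exchanging the letters gives $\mu_b(W(p,q))b=W(p,p+q)$.

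Finally, $W_\epsilon=W(1,1)$, and these two steps generate exactly the coprime pairs from $(1,1)$. ∎

### B Correctness of the Gap Sets

#### B.1 Proof of Lemma 1

By (2), the blocks of letters $a$ in $W(p,q)$, including empty ones, have lengths $g_1,\dots,g_{q-1},g_q-1$. Also $g_1+\dots+g_q=p$ and $g_1=\lfloor p/q\rfloor$.

**(a)** The word lies in $R_+$ if and only if $q\ge2$ and each of $g_2,\dots,g_q$ differs in parity from $g_1$. The latter means that they all equal $g_1+1$, or equivalently that $p=qg_1+q-1$. This is the condition $q\mid n+1$, and the quotient is $h=g_1+2\ge2$. Conversely, for $q,h\ge2$ the number $p=(h-1)q-1$ is positive and coprime to $q$.

**(b)** If the word lies in $R_-$, then $q\ge2$ and $g_1=\dots=g_{q-1}=g_q-1\ge1$. So $p=qg_1+1$ and $n-1=q(g_1+1)$. Conversely, for $q,h\ge2$ we have
$$W((h-1)q+1,\,q)=(a^{h-1}b)^{q-1}a^{h-1}\in R_-.$$

**(c)** Let $c=\max(\alpha,|\beta|)$. For $q\le c$, the automaton counts the letters $b$ and computes $n$ modulo $c!$. Assume $q>c$.

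The sequence $(g_k)$ has period $q$. For $0\le k<q$, let
$$G_k=g_{k+1}+\dots+g_{k+\alpha}=\lfloor(k+\alpha)p/q\rfloor-\lfloor kp/q\rfloor .$$
Each $G_k$ equals $G_0=\lfloor\alpha p/q\rfloor$ or $G_0+1$, and their sum is $\alpha p$. Hence exactly $r$ of them equal $G_0+1$, where $r$ is the remainder of $\alpha n$ modulo $q$.

Since $q>|\beta|$, the condition $q\mid\alpha n+\beta$ means $r=-\beta$ when $\beta<0$, and $q-r=\beta$ when $\beta>0$.

The automaton stores the parities of the first $\alpha$ blocks and of the most recent $\alpha$ blocks. It counts, up to $|\beta|+1$, the sums $G_k$ with the parity of $G_0$ and those with the other parity. The sums that involve $g_q$ are evaluated from the stored parities at the end of the input. ∎

#### B.2 Proof of Theorem 2

Intersections are handled by $\mathrm{Gap}(R+R')=\mathrm{Gap}(R)\cap\mathrm{Gap}(R')$. An ultimately periodic set $P$ is the gap set of $\{w\mid |w|+2\notin P\}$. The squares are given by Theorem 1.

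For the other two kinds, it suffices to be correct for all $n$ above a computable $n_0$. We can then remove all words with $|w|+2\le n_0$ and add back the desired words $a^{n-2}$.

Put $F=\alpha n+\beta$. We use the following observation: a prime that divides $F$ but not $\beta$ does not divide $n$.

*Primes.* Let $R$ accept $W(p,q)$ if

- $\gcd(F,\beta)>1$, or
- $q\mid F$ and $2\le q<p$.

The first condition is periodic in $n$. The second is regular by Lemma 1(c), since $2\le q<p$ says that the word contains $b$ and starts with $a$.

Take $n$ so large that $F>\max(|\beta|,n/2)$ and $\sqrt F<n/2$. Either condition then exhibits a proper divisor of $F$ greater than 1. Conversely, suppose $F$ is composite and coprime to $\beta$. Its least prime factor $q$ is below $n/2$ and does not divide $n$. So $W(n-q,q)\in R$.

*Powers of $t$.* Choose $k$ with $t^k>\alpha$. Let $R$ accept $W(p,q)$ if

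- $t^k\nmid F$, or $F$ is divisible by a prime factor of $\beta$ other than $t$, or
- $q\mid F$, $q\ge2$ and $t\nmid q$.

Take $n$ so large that $t^k\le F<t^kn$. Either condition shows that $F$ is not a power of $t$. Conversely, suppose $F$ is not a power of $t$ and the first condition fails. A prime factor $q\ne t$ of $F$ satisfies $q\le F/t^k<n$, and does not divide $n$. So $W(n-q,q)\in R$. ∎

### C Proofs of the Lower Bounds

#### C.1 Proof of Theorem 3

*A prime of large order.* Let $B$ be large. Let $P$ be the set of primes in $(B,2B]$, and $T$ the set of primes in $(2B,4B^2]$. By the prime number theorem, $|P|\ge B/(2\ln B)$ and $|T|\ge B^2/\ln B$.

Call $(r,t)\in P\times T$ *bad* if $t^{r-1}\equiv1\pmod{r^2}$. This congruence has $r-1$ solutions modulo $r^2$, so each $r$ lies in at most $8B$ bad pairs. Hence some $t\in T$ lies in at most $8B|P|/|T|\le|P|/2$ bad pairs. Fix such a $t$.

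If $(r,t)$ is not bad, the order of $t$ modulo $r^2$ divides $r(r-1)$ but not $r-1$. It is thus a multiple of $r$. Let $M=\prod_{r\in P}r^2$, and let $K$ be the order of $t$ modulo $M$. Then
$$K\ge B^{|P|/2}\ge e^{B/4}.$$

*The expressions.* For a plain expression $X$ and a modulus $h$, consider the union of the powers $X^k$ with $k$ inside, or with $k$ outside, a given residue class modulo $h$. It has a plain expression of size $O(h|X|)$: take $(X^h)^*$ followed by a union of at most two terms $X^i(\epsilon+X)^j$ with $i+j<h$.

For $Q\subseteq\{2,3,\dots\}$, let $R_+[Q]$ be obtained from $R_+$ by replacing the stars on $A_1b$ and $A_0b$ with the union of the powers $q-2$, for $q\in Q$. By Lemma 1(a),
$$\mathrm{Len}(R_+[Q])=\{\,qh-1\mid q\in Q,\ h\ge2\,\}.$$

Let $R_t$ be the union of $R_+[\{q\ge2: t\nmid q\}]$ and $\{w: t\nmid|w|+3\}$. It has size $O(t)$. A gap $n$ of $R_t$ is a number such that $n+1$ is divisible by $t$ and by no other prime. That is,
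$$\mathrm{Gap}(R_t)=\{t^k-1\mid k\ge1\}.$$

**(a)** Let $R$ be the union of $R_t$ and the languages $\{w: r^2\nmid|w|+2\}$ for $r\in P$. It has size $O(B^3)$. Its gaps are the numbers $t^k-1$ with $k\ge1$ that are divisible by $M$. The least of them is $t^K-1$.

**(b)** Let
$$R=\bigcap_{r\in P}\big(R_t+R_+[\{q\ge2: q\equiv1\!\!\pmod{r^2}\}]\big).$$
The total size is $O(B^3)$. Since a word determines $q$, we have
$$R=R_t+R_+[\{q\ge2: q\equiv1\!\!\pmod M\}].$$
So $t^k-1$ is a gap of $R$ if and only if no $i$ with $1\le i<k$ satisfies $t^i\equiv1\pmod M$. This means $k\le K$, and the greatest gap is $t^K-1$.

A unary DFA for a cofinite set has more states than the greatest missing number. Otherwise the rejecting state reached by that number would lie on a cycle.

Taking $B=\Theta(m^{1/3})$ proves both parts. ∎

#### C.2 Proof of Lemma 2

By Lemma 1(a), the possible values of $x$ are the words $W(p,q)$ with $n=qh-1$ and $q,h\ge2$. Let $x=W_d$. Then $d$ contains $b$, since $x$ does. By Proposition 1, the corresponding values of $|y|+2$ are $|U_d|+jn$ for all $j\ge0$.

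By (1), $p=|U_d|_a+|V_d|_a$ and $q=|U_d|_b+|V_d|_b$. The determinant identity in (1) then gives
$$q\,|U_d|-n\,|U_d|_b=1.$$
Thus $|U_d|$ and $h$ are both inverses of $q$ modulo $n$. Both lie in $[1,n-1]$, so they are equal. ∎

#### C.3 Proof of Theorem 4

For membership in NP, guess the numbers $q,h,j$ of Lemma 2. They are bounded in terms of the input.

For hardness, let $(r,s,c)$ be an instance of (F3). Put
$$T=c^3+rc,\qquad Z=2sT,\qquad N=Z(Z^2-r)/s,$$
and impose the bounds
$$N-T\le|x|+3\le N+T,\qquad Z+1\le|y|+2\le Z+c-1.$$

We have $T\ge2$, $Z\ge4$ and $r,c,T<Z$. Hence $N=2T(Z^2-r)>12Z$, and so $N-T>Z+c$. This forces $j=0$ in Lemma 2. The formula is therefore satisfiable if and only if there are $q\ge2$ and $h=Z+u$ with $0<u<c$ and $|qh-N|\le T$.

For any integer $q$, let $\Delta=sq-(Z^2-Zu+u^2)+r$. Since $s\mid Z$, we have $\Delta\equiv r-u^2\pmod s$. The identity $(Z+u)(Z^2-Zu+u^2)=Z^3+u^3$ gives
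$$s(qh-N)=h\Delta+u^3-ru,\qquad\text{where } |u^3-ru|<T.$$

If $|qh-N|\le T$, then $|h\Delta|<(s+1)T\le Z<h$. So $\Delta=0$, and $u^2\equiv r\pmod s$.

Conversely, if $u^2\equiv r\pmod s$, we can choose an integer $q$ with $\Delta=0$. Then $|qh-N|<T$. Moreover $qh>N-T>h$, so $q\ge2$. ∎

### D Proof of Theorem 5

Let the minimal DFA of $R$ have state set $Q$ and initial state $s_0$, and let $t$ be as in (F4).

By (1), $U_dW_d\,ba=W_d\,ab\,U_d$ and $V_dW_d\,ab=W_d\,ba\,V_d$. Hence there are words $U_d',V_d'$ with
$$U_dW_d=W_dU_d',\qquad V_dW_d=W_dV_d'.$$

Let $I_d=Q\cdot W_d$ be the set of states reached by reading $W_d$ from some state. Then
$$I_{da}=I_d\cdot U_d'\subseteq I_d,\qquad I_{db}=I_d\cdot V_d'\subseteq I_d.$$
Call $d$ *settled* if one of these two inclusions is an equality.

The set $I_d$ is never empty, and it shrinks when a letter is appended to an unsettled word. So every word of length at least $|Q|$ has a settled prefix of length less than $|Q|$. It therefore suffices to show, for each settled $d$, that
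$$S_d=\{\,|W_{df}|+2\mid f\in\{a,b\}^*,\ W_{df}\in R\,\}$$
is effectively ultimately periodic.

Suppose that $U'_d$ permutes $I_d$; the other case is symmetric. By (F4), it acts on $I_d$ as the identity. By (4), $W_{df}$ is $W_d$ followed by the image of $W_f$ under $a\mapsto U_d'$, $b\mapsto V_d'$.

Write $W_f=W(p,q)$. The state reached on $W_{df}$ is then $s_0\cdot W_d\,(V_d')^{q-1}$, which depends only on $\min(q,t+1)$. Moreover,
$$|W_{df}|+2=|\mu_d(W_f\,ab)|=pu+qv,\qquad u=|U_d|,\ v=|V_d|.$$

For each fixed $q\le t$, the numbers $pu+qv$ with $p\ge1$ coprime to $q$ form an ultimately periodic set. It remains to show that every large integer $n$ equals $pu+qv$ for some coprime $p\ge1$ and $q>t$.

The numbers $u$ and $v$ are coprime, by induction on $d$. Choose integers $u',v'$ with $uv'-vu'=1$. For an integer $k$, put
$$(p,q)=(nv'-kv,\ ku-nu').$$
Then $pu+qv=n$. The map $(n,k)\mapsto(p,q)$ is unimodular, so $\gcd(p,q)=\gcd(n,k)$. The conditions $p\ge1$ and $q>t$ hold for $H$ consecutive values of $k$, where $H=n/(uv)-O(1)$.

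Let $\omega$ be the number of distinct prime factors of $n$. By inclusion and exclusion, at least $H\varphi(n)/n-2^\omega$ of these values are coprime to $n$. We have
$$\varphi(n)/n\ge\frac1{\omega+1}\ge\frac1{1+\log_2n},\qquad 2^\omega\le2\sqrt n.$$
So this count is positive for all $n$ beyond a computable bound. The finitely many smaller values are checked directly. ∎
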